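\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\skfc}{\ensuremath{\mathsf{SkolemFC}}}
\newcommand{\tree}{\ensuremath{\mathsf{TreeFC}}}
\newcommand{\pair}{\ensuremath{\mathsf{PairFC}}}
\newcommand{\est}{\mathsf{Est}}
\newcommand{\Op}{\mathsf{Op}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Chk}{\mathsf{Chk}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Approximating the Log-Count of Skolem Functions\\ with Logarithmically Many Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
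A Boolean specification with $n$ inputs and $m$ outputs can have doubly exponentially many Skolem functions. We study the task of estimating the logarithm of their number with relative error $\eps$ and confidence $1-\delta$. Shaw, Juba and Meel gave an algorithm for this task that makes $\tilde O(m\eps^{-2}\log(2/\delta))$ calls to a SAT oracle.

We give a randomized polynomial-time algorithm that makes at most $\lceil\log_2(2+(n+\log_2m)/\eps)\rceil$ calls, for every $\delta$. Among black-box algorithms that receive yes/no answers, this is within five calls of optimal when $2(m2^n)^{-1/2}\le\eps\le1/3$ and $\delta\le1/4$. The same number of calls suffices for true quantified Boolean formulas with any number of alternations. There the oracle decides formulas that have no more quantifier blocks than the input, and one block fewer if the input starts with a universal block. The running time is polynomial in the number of blocks as well.

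These queries contain polynomially many copies of the specification. For $\forall\exists$ specifications we give a second algorithm, which uses two copies per query and makes $O(\log(2+n+\log m)+\eps^{-2}\log(2/\delta))$ SAT calls. A black-box algorithm limited to one copy per query needs $\Omega(2^n/n)$ calls on specifications of unrestricted size.
\end{abstract}

\section{Introduction}

Model counting measures how many assignments satisfy a formula. When the formula $F(X,Y)$ relates inputs $X$ to outputs $Y$, the corresponding objects are its \emph{Skolem functions}: the maps that select a valid output for every input that has one. Their number measures how much freedom the specification leaves to an implementation. With $n=|X|$ and $m=|Y|$, it can be as large as $2^{m2^n}$, so one asks for a relative approximation of its logarithm $\ell$.

Shaw, Juba and Meel~\cite{SJM24} posed this problem and designed the counter \skfc. Their main theorem gives a $(1\pm\eps)$-approximation of $\ell$, with probability $1-\delta$, from $\tilde O(m\eps^{-2}\log(2/\delta))$ SAT calls. The algorithm samples inputs that have at least two valid outputs and averages the logarithms of their output counts. These logarithms range from $1$ to $m$, so a $1/m$ fraction of the inputs can carry half of $\ell$. This is the origin of the factor $m$. The algorithm also has a final accuracy check, which returns $\bot$ when the estimated average is below $25$ bits.

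For propositional models, Stockmeyer~\cite{S83} showed that logarithmically many calls suffice. We prove such a theorem for Skolem functions, under every quantifier prefix.

\subsection{Technical Contribution}

Our main contribution is the algorithm \tree{} (Theorem~\ref{th:main}). It runs in time polynomial in the input size, $1/\eps$ and $\log(1/\delta)$, always returns a number, and meets the $(\eps,\delta)$ guarantee with at most
\[
\Big\lceil\log_2\Big(2+\frac{n+\log_2m}{\eps}\Big)\Big\rceil
\]
yes/no calls. The dependence on $m$ falls from linear to doubly logarithmic, the dependence on $1/\eps$ falls from quadratic to logarithmic, and $\delta$ disappears. For $n=m=1000$ and $\eps=0.8$, the bound is $11$ calls.

\tree{} also applies to true quantified Boolean formulas (QBFs) with any prefix. Suppose that $q$ quantifier blocks remain after a leading universal block, if any, is deleted. Then each query is a QBF with $q$ blocks, the first existential. Specifications $F(X,Y)$ are the case $q=1$, where the queries are SAT instances. The degree of the polynomial running time does not depend on $q$.

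We show that the number of calls and the oracle are both close to the best possible. For every prefix, and for the range of $\eps$ and $\delta$ in Theorem~\ref{th:lower}, no black-box algorithm with yes/no answers saves more than five calls. An oracle for $q-1$ blocks does not suffice unless $\Sigma_q^p\subseteq\mathsf{BPP}^{\Sigma^p_{q-1}}$ (Proposition~\ref{prop:level}).

The queries of \tree{} are large, so it is natural to ask whether the factor $m$ has merely moved into them. Our second algorithm, \pair{} (Theorem~\ref{th:pair}), removes that factor for specifications $F(X,Y)$ while keeping the queries small. Each query has two copies of $F$, as does the formula from which \skfc{} samples, and side constraints of size nearly linear in $n+m$. In the black-box model, one copy is not enough (Proposition~\ref{prop:one}). Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
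\begin{tabular}{llll}
\toprule
Algorithm & Oracle calls & Copies of $F$ & Prefix and oracle\\
\midrule
\skfc~\cite{SJM24} & $\tilde O(m\eps^{-2}\log(2/\delta))$ & two & $\forall\exists$, SAT\\
\pair & $O(\log(2+n+\log m)+\eps^{-2}\log(2/\delta))$ & two & $\forall\exists$, SAT\\
\tree & $\lceil\log_2(2+(n+\log_2m)/\eps)\rceil$ & polynomial & any, $\Sigma_q$ (SAT for $\forall\exists$)\\
\bottomrule
\end{tabular}
\caption{Algorithms that estimate $\ell$ with relative error $\eps$ and confidence $1-\delta$.}\label{tab}
\end{table}

\subsection{Applications}

\paragraph{Nearly functional specifications.}
The count was proposed in~\cite{SJM24} as a measure of how loosely a specification is written. Our guarantees also hold for tightly written specifications, where every input has only a few valid outputs and the final check of \skfc{} fails.

\paragraph{Strategies and counter-strategies.}
A specification with several rounds of interaction is a QBF with several alternations, and its Skolem functions are the winning strategies. For a false QBF, running \tree{} on the negation estimates the log-count of counter-strategies.

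\subsection{Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:tree} and~\ref{sec:pair} present and analyze the two algorithms. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

The closest work is~\cite{SJM24}, from which we take the problem, the product formula for the count, and the use of two copies of $F$ to detect inputs with several outputs. We know of no later improvement of its bound. Exact counting of QBF solutions goes back to Ladner~\cite{L89}. Exact counters were built by Plank, M\"ohle and Seidl~\cite{PMS23} for two levels and by Capelli et al.~\cite{CLPS24} for general prefixes. More recently, Fung et al.~\cite{FCJST25} studied exact counting for dependency QBFs, and Chede et al.~\cite{CCKS26} studied proof systems for the count. The logarithm of the count can be approximated in polynomial space by a traversal of the game tree. For general prefixes, the content of our theorem is that the oracle needs no additional alternation.

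\tree{} builds on three known tools. The first is the certification of set sizes by hashing, due to Sipser~\cite{Sip83}, Stockmeyer~\cite{S83}, and Goldwasser and Sipser~\cite{GS86}; the last of these papers also applies it recursively along a protocol tree. The second is the replacement of weights by auxiliary variables, as in~\cite{EGSS13,CFMV15}. The third is the use of a universal quantifier to share a recursive subformula~\cite{SM73}. We add a recursion on logarithms that is stable under relative error, and an encoding of it that fits within the quantifier blocks of the input.

\pair{} adapts an idea of Cohen~\cite{C17}, who reduces streaming statistics such as $\sum\log(1+d)$ to counting distinct elements through a Laplace-type integral. It estimates a set size from the probability that a hash cell is empty, following Bar-Yossef et al.~\cite{BJKST02}; Pavan et al.~\cite{PVBM21} brought that estimator to model counting. Its first phase is a variant of noisy binary search with multiplicative weights~\cite{KK07,EKS16}.

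Our lower bound on calls follows Stockmeyer's argument of counting possible outputs~\cite{S83}. For oracles that return models, Chakraborty et al.~\cite{CCKM23} prove a nearly logarithmic lower bound for model counting with one copy of the formula per query.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\log$ for $\log_2$ and identify bit strings with integers when comparing them. The parameters $\eps,\delta\in(0,1]$ are rational.

\paragraph{Formulas and Oracles.}
The matrix of a quantified formula may be a Boolean circuit. A \emph{$\Sigma_q$ formula} is a prenex formula with $q$ alternating, possibly empty, blocks of which the first is existential. A \emph{$\Pi_q$ formula} is defined dually, and $q=0$ means quantifier-free. A \emph{$\Sigma_q$ oracle} decides $\Sigma_q$ sentences. By the Tseitin encoding, a call to a $\Sigma_1$ oracle is one SAT call whose model is ignored.

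\paragraph{Skolem Functions.}
The input is a formula
\[
\Phi=\forall X_1\exists Y_1\cdots\forall X_k\exists Y_k\forall X_{k+1}.\;F,\qquad k\ge1,
\]
in which only $X_1$ and $X_{k+1}$ may be empty. It has $n$ universal and $m$ existential variables. Let $q\in\{2k-1,2k\}$ be the number of nonempty blocks after $X_1$. A \emph{Skolem vector} assigns to each variable of $Y_i$ a Boolean function of $X_1,\dots,X_i$, so that $F$ becomes a tautology. The truth tables of these functions have
\[
V=\sum_{i=1}^k|Y_i|\,2^{|X_1|+\dots+|X_i|}\le m2^n
\]
entries in total.

Write $Z_1,\dots,Z_{2k}$ for $X_1,Y_1,\dots,X_k,Y_k$. A \emph{position} of depth $i$ is an assignment $w$ to $Z_1,\dots,Z_i$. Its children are the positions $wz$, where $z$ assigns $Z_{i+1}$. A position of depth $2k$ is a \emph{leaf}. Any other position is \emph{universal} if its depth is even and \emph{existential} if its depth is odd. The root is denoted by $\circ$.

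Let $\Win_i(w)$ be the formula that remains of $\Phi$ at a position $w$ of depth $i$, and let $N(w)$ be its number of Skolem vectors. At a leaf, $N(w)$ is the truth value of $\Win_{2k}(w)$. At a universal position $N(w)=\prod_zN(wz)$, and at an existential position $N(w)=\sum_zN(wz)$. Thus $\Win_i(w)$ is true exactly when $N(w)\ge1$. For even $i\ge2$, it is a $\Pi_{q-i+1}$ formula.

\paragraph{Problem Statement.}
Define
\[
\ell=\sum_{\sigma\in\{0,1\}^{X_1}}\log\max\{1,N(\sigma)\}.
\]
The task is to return $\est$ with $\Pr[(1-\eps)\ell\le\est\le(1+\eps)\ell]\ge1-\delta$. If $\Phi$ is true, then $\ell$ is the logarithm of its number of Skolem vectors. A \emph{specification} $F(X,Y)$ is the case $\Phi=\forall X\exists Y.\,F$. For a specification, true or not, $\ell$ is exactly the quantity of~\cite{SJM24}, which disregards inputs without a valid output.

\paragraph{Certifying the Size of a Set.}
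We use the hashing test of~\cite{Sip83,S83,GS86} in the following form. The circuit in it does not depend on the set being tested.

\begin{lemma}\label{lem:gs}
Given integers $b,R\ge1$ and $\gamma,\beta\in(0,1)$, one can sample a circuit $C$, in time polynomial in $b$, $\log R$, $1/\gamma$ and $\log(1/\beta)$, with the following properties. Its input is a list of $T=T(R,\gamma,\beta)\ge1$ strings of $b$ bits. For each fixed $E\subseteq\{0,1\}^b$, with probability at least $1-\beta$:
\begin{itemize}
\item if $|E|\ge R$, then $C$ accepts some list in $E^T$;
\item if $|E|\le(1-\gamma)R$, then $C$ accepts no list in $E^T$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M=\lceil64/\gamma^2\rceil$. If $R<M$, take $T=R$ and let $C$ check that the strings are distinct. Otherwise choose $j\ge0$ with $\mu=R2^{-j}\in[M,2M)$, and put $t=\lceil(1-\gamma/2)\mu\rceil$. A \emph{trial} draws a uniform affine map $g:\mathbb F_2^b\to\mathbb F_2^j$, and succeeds if $|E\cap g^{-1}(0)|\ge t$.

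If $|E|\le R$, pairwise independence bounds the variance of $|E\cap g^{-1}(0)|$ by $\mu$. By Chebyshev's inequality, a deviation of $\gamma\mu/2$ from the mean has probability at most $4/(\gamma^2\mu)\le1/16$. So a trial succeeds with probability at most $1/16$ if $|E|\le(1-\gamma)R$. It succeeds with probability at least $15/16$ if $|E|=R$, and hence also if $|E|\ge R$.

Draw $s$ independent maps, where $s$ is the least odd integer with $s\ge\log(1/\beta)$, and put $T=st$. Let $C$ accept if, for a majority of the maps, the list contains $t$ distinct strings sent to $0$. Since lists may repeat strings, $E^T$ contains an accepted list exactly when a majority of the trials succeed. The majority errs with probability at most $2^s16^{-s/2}\le\beta$.
\end{proof}

\paragraph{Limited Independence.}
The remaining facts are needed only for \pair. Call $B$ \emph{admissible} if it is twice a power of $3$. Then $z^B+z^{B/2}+1$ is irreducible over $\mathbb F_2$~\cite{vL99}, which gives an explicit field $\mathbb F_{2^B}$. A uniform polynomial of degree less than $t$ over this field has uniform, $t$-wise independent values. Multiplication in the field, and real division and logarithms to $O(B)$ bits, have polynomial-time constructible circuits of size $B\,\mathrm{polylog}\,B$~\cite{Sch77,B76,PF79}. The next lemma is a relative-error form of the inclusion--exclusion estimate in~\cite{EGLNV98,BJKST02}.

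\begin{lemma}\label{lem:hit}
Let $r\ge1$ be an integer. Consider $d$ events of probability $p$ each that are $6r$-wise independent. Let $P$ be the probability of their union, and let $\pi=1-(1-p)^d$. Then $|P-\pi|\le6e^{-r}\pi$.
\end{lemma}

\begin{proof}
Put $t=6r$ and $\mu=dp$, and note that $\pi\ge1-e^{-\mu}\ge\min\{\mu,1\}/2$. The inclusion--exclusion sums of orders $t-1$ and $t$ are the same as for independent events. By the Bonferroni inequalities, both $P$ and $\pi$ lie between them. If $\mu\le r$, this gives
\[
|P-\pi|\le\frac{\mu^t}{t!}\le\min\{\mu,1\}\frac{r^t}{t!}\le\min\{\mu,1\}\Big(\frac e6\Big)^t\le\min\{\mu,1\}\,2^{-6r},
\]
which suffices. If $\mu>r$, apply this bound to the first $\lfloor r/p\rfloor$ events, whose probabilities have a sum in $(r-1,r]$. It yields $1-P\le e^{1-r}+2^{-6r}\le3e^{-r}$. Also $1-\pi\le e^{-r}$ and $\pi\ge1/2$, so $|P-\pi|\le3e^{-r}\le6e^{-r}\pi$.
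\end{proof}

\section{Algorithm}\label{sec:tree}

This section presents \tree. The algorithm builds one random formula $A_0(\circ,\tau)$ that holds, roughly, when $\tau\le\ell$. It then locates $\ell$ by binary search. The construction itself makes no oracle call.

\subsection{Core Ideas}

A universal position multiplies exponentially many counts, so small relative errors in these counts can compound into a huge one. We therefore run the recursion on logarithms. At an existential position $w$, let $D(w)=\{z:N(wz)\ge1\}$ be the set of winning moves. At a universal position, let $D(w)$ contain all moves.

\begin{definition}
For a non-leaf position $w$ and $f:D(w)\to\mathbb R_{\ge0}$, let
\[
\Op_w(f)=\begin{cases}
\sum_{z\in D(w)}f(z)&\text{if $w$ is universal},\\[2pt]
\log\max\big\{1,\sum_{z\in D(w)}2^{f(z)}\big\}&\text{if $w$ is existential}.
\end{cases}
\]
Put $\lambda(w)=0$ at leaves, and $\lambda(w)=\Op_w(z\mapsto\lambda(wz))$ elsewhere.
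\end{definition}

\begin{lemma}\label{lem:values}
We have $\lambda(\circ)=\ell$, and $\lambda(w)\in\{0\}\cup[1,V]$ for every position $w$.
\end{lemma}

\begin{proof}
Induction from the leaves shows that $\lambda(w)=\log N(w)$ whenever $N(w)\ge1$. Hence $\lambda(w)=\log\max\{1,N(w)\}$ at every existential position, and $\lambda(\circ)=\ell$. Every value is a sum of logarithms of positive integers, so it is $0$ or at least $1$. Finally, put $V_{2k}=0$, $V_i=|Z_{i+1}|+V_{i+1}$ for odd $i$, and $V_i=2^{|Z_{i+1}|}V_{i+1}$ for even $i$. By induction, $\lambda(w)\le V_i\le V_0=V$ at depth $i$.
\end{proof}

Two properties of this recursion drive the algorithm. It does not amplify relative errors. Moreover, comparing its value with a threshold amounts to comparing a sum of bounded weights with $1$, even when the value is exponentially large. For $\tau>0$ and $\theta\ge0$, define
\[
\omega_i(\theta,\tau)=\begin{cases}\min\{1,\theta/\tau\}&\text{if $i$ is even},\\ \min\{1,2^{\theta-\tau}\}&\text{if $i$ is odd}.\end{cases}
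\]
Both functions are nondecreasing in $\theta$.

\begin{lemma}\label{lem:op}
Let $w$ have depth $i<2k$, and let $f,f':D(w)\to\mathbb R_{\ge0}$.
\begin{enumerate}
\item[(a)] If $\kappa\ge1$ and $f/\kappa\le f'\le\kappa f$ pointwise, then $\Op_w(f)/\kappa\le\Op_w(f')\le\kappa\,\Op_w(f)$.
\item[(b)] Let $\tau\ge1/2$, $0<\eta\le1$ and $s=\sum_{z\in D(w)}\omega_i(f(z),\tau)$. If $\Op_w(f)\ge\tau$, then $s\ge1$. If $\Op_w(f)\le\tau/(1+\eta)$, then $s\le1-\eta/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is immediate if $w$ is universal or $D(w)$ is empty. Otherwise the sums in $\Op_w$ are at least $1$, and the claim follows by taking logarithms in
\[
\Big(\sum_z2^{f(z)}\Big)^{1/\kappa}\le\sum_z2^{f(z)/\kappa}\le\sum_z2^{f'(z)}\le\sum_z2^{\kappa f(z)}\le\Big(\sum_z2^{f(z)}\Big)^{\kappa}.
\]

(b) Without truncation at $1$, the sum is $\Op_w(f)/\tau$ for even $i$ and $2^{-\tau}\sum_z2^{f(z)}$ for odd $i$. If $\Op_w(f)\ge\tau$, this is at least $1$. A sum of nonnegative terms that is at least $1$ remains so when each term is truncated at $1$.

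Now let $\Op_w(f)\le\tau/(1+\eta)$. For even $i$, we get $s\le1/(1+\eta)\le1-\eta/2$. For odd $i$,
\[
s\le2^{\Op_w(f)-\tau}\le2^{-\tau\eta/(1+\eta)}\le2^{-\eta/4}\le1-\eta/8,
\]
since $2^{-x}\le1-x/2$ on $[0,1]$.
\end{proof}

\subsection{Algorithm Description}

\paragraph{Parameters.}
Set
\begin{gather*}
\eta=\frac1{\lceil8k/\eps\rceil},\qquad\alpha=1+\eta,\qquad
\Gamma=\{0\}\cup\{\alpha^j/2:\ j\in\mathbb Z_{\ge0},\ \alpha^j/2\le2V\},\\
R=\frac{2^{n+m+5}}{\eta},\qquad\gamma=\frac{\eta}{16},\qquad\beta=\frac{\delta}{2k\,2^{n+m}|\Gamma|}.
\end{gather*}
Then $|\Gamma|\le2+\log(4V)/\eta$, and
\begin{equation}\label{eq:alpha}
\alpha^{4k}\le e^{\eps/2}<1+\eps\le2.
\end{equation}
For $\theta,\tau\in\Gamma$ with $\tau>0$, tabulate integers $W_i(\theta,\tau)$ such that
\begin{equation}\label{eq:W}
R\,\omega_i(\theta,\tau)\le W_i(\theta,\tau)\le R\,\omega_i(\theta,\tau)+2.
\end{equation}
Inside formulas, elements of $\Gamma$ are represented by their indices, and unused codes stand for $0$.

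\paragraph{The Predicates.}
For each $0\le i<2k$, independently draw a circuit $C_i$ from Lemma~\ref{lem:gs} with parameters $R,\gamma,\beta$. It reads $T$ pairs $(z,u)$, where $z$ assigns $Z_{i+1}$ and $u$ has $\lceil\log(R+2)\rceil$ bits. For $\tau\in\Gamma$ and a list $\xi=(z_j,u_j,\tau_j)_{j\le T}$ with all $\tau_j\in\Gamma$, let
\[
\Chk_i(\tau,\xi):=(\tau=0)\vee\Big(C_i\big((z_j,u_j)_{j\le T}\big)\wedge\bigwedge_{j\le T}u_j<W_i(\tau_j,\tau)\Big).
\]
At leaves put $A_{2k}(w,\tau):=(\tau=0)$. At depth $i<2k$ put
\begin{equation}\label{eq:A}
A_i(w,\tau):=\exists\xi\Big[\Chk_i(\tau,\xi)\wedge\bigwedge_{j\le T}\Big(\tau\ne0\to\big(z_j\in D(w)\wedge A_{i+1}(wz_j,\tau_j)\big)\Big)\Big].
\end{equation}
In words, a claim that $w$ has value $\tau$ is supported by a list of moves, each with a claimed value of its own. A larger claimed value allows more choices of $u$, which makes the hashing test easier to pass. Note that $A_i(w,0)$ always holds.

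Algorithm~\ref{alg:tree} converts $A_0$ to prenex form, using Lemma~\ref{lem:prenex} below, and searches over the powers of $1+\eps$.

\begin{algorithm}[ht]
\caption{$\tree(\Phi,\eps,\delta)$}\label{alg:tree}
\begin{algorithmic}[1]
\State Compute the tables $W_i$, draw the circuits $C_i$, and write $A_0(\circ,\tau)$ as a $\Sigma_q$ formula
\State $J\gets\max\{j\in\mathbb Z:(1+\eps)^j\le V\}$, \ $lo\gets-1$, \ $hi\gets J+1$
\While{$hi-lo>1$}
\State $j\gets\lfloor(lo+hi)/2\rfloor$
\If{the oracle accepts $\exists\tau\in\Gamma\,\big[\tau\ge(1+\eps)^j\alpha^{-2k}\wedge A_0(\circ,\tau)\big]$} $lo\gets j$\label{line:query}
\Else{} $hi\gets j$
\EndIf
\EndWhile
\State \Return $0$ if $lo=-1$, and $(1+\eps)^{lo}$ otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Illustrative Example}

Let $m=2^n$ and $F=(X=0^n)\vee(y_2=\dots=y_m=0)$. The input $0^n$ has $2^m$ valid outputs and each other input has two, so $\ell=2m-1$. Uniform sampling needs about $m$ draws to find the one input that carries half of $\ell$.

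Consider instead the root test of \tree{} at a threshold $\tau\approx2m$. The input $0^n$ can support a claimed value of about $m$, so it has about $R/2$ choices of $u$. Every other input can support a value of about $1$, so it has about $R/(2m)$ choices. There are about $R$ pairs $(z,u)$ in all, and half of them belong to the rare input. The task of finding that input is left to the oracle.

\subsection{Analysis of \tree}

Expanding~\eqref{eq:A} in full would give $T^{2k}$ subformulas. We first show that a formula of polynomial size, with only $q$ blocks, expresses the same predicate.

\begin{lemma}\label{lem:prenex}
Given the tables $W_i$ and the circuits $C_i$, a $\Sigma_q$ formula equivalent to $A_0(\circ,\tau)$ can be built in time polynomial in their total size and $|\Phi|$.
\end{lemma}

\begin{proof}
For $i=2k-2,2k-4,\dots,0$, we write $A_i$ as a $\Sigma_{q-i}$ formula with free variables $w,\tau$. Unfold~\eqref{eq:A} twice, and denote the inner lists by $\xi_j=(z_{jj'},u_{jj'},\tau_{jj'})_{j'\le T}$. Membership in $D$ is automatic at depth $i$ and is expressed by $\Win_{i+2}$ at depth $i+1$. So $A_i(w,\tau)$ is equivalent to
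\[
\exists\xi,\xi_1,\dots,\xi_T\Big[\Chk_i(\tau,\xi)\wedge\bigwedge_j\big(\tau\ne0\to\Chk_{i+1}(\tau_j,\xi_j)\big)\wedge\bigwedge_{j,j'}P_{jj'}\Big],
\]
where
\[
P_{jj'}:=(\tau\ne0\wedge\tau_j\ne0)\to\big(\Win_{i+2}(wz_jz_{jj'})\wedge A_{i+2}(wz_jz_{jj'},\tau_{jj'})\big).
\]
The $\Chk$ conditions are quantifier-free. It therefore suffices to write $\bigwedge_{j,j'}P_{jj'}$ as a $\Pi_{q-i-1}$ formula. Recall that $\Win_{i+2}$ is $\Pi_{q-i-1}$, and that a conjunction of such formulas with disjoint bound variables is again one, by merging corresponding blocks.

If $i=2k-2$, then $A_{i+2}$ is quantifier-free, and we write out all $T^2$ conjuncts.

If $i<2k-2$, we replace the conjunction by a universal quantifier over a binary code for $(j,j')$, with unused codes standing for $(1,1)$. Multiplexer circuits select $z_j,z_{jj'},\tau_j,\tau_{jj'}$ and feed them to a single copy of $\Win_{i+2}$ and a single copy of $A_{i+2}$. By induction the latter is $\Sigma_{q-i-2}$, and hence $\Pi_{q-i-1}$. The new universal variables join the first universal block.

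The first case occurs once. Each later step uses $A_{i+2}$ once and adds a polynomial number of gates and variables, so the total size and time are polynomial.
\end{proof}

\begin{theorem}\label{th:main}
Given $\Phi$ and $\eps,\delta\in(0,1]$, \tree{} returns a number $\est$ such that
\[
\Pr[(1-\eps)\ell\le\est\le(1+\eps)\ell]\ge1-\delta.
\]
It runs in time polynomial in $|\Phi|$, $1/\eps$ and $\log(1/\delta)$, with a degree independent of $k$. It makes at most
\[
\Big\lceil\log\Big(2+\frac{\log V}{\eps}\Big)\Big\rceil\le\Big\lceil\log\Big(2+\frac{n+\log m}{\eps}\Big)\Big\rceil
\]
calls to a $\Sigma_q$ oracle. For a specification $F(X,Y)$, these are SAT calls.
\end{theorem}

\begin{proof}
Let $\tilde\lambda(w)=\max\{\tau\in\Gamma:A_i(w,\tau)\}$, where $i$ is the depth of $w$. For non-leaves, let $\bar\lambda(w)=\Op_w(z\mapsto\tilde\lambda(wz))$.

\subsubsection*{Proof for Correctness}

\emph{(1) The hashing tests.}
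For $w$ of depth $i<2k$ and $\tau\in\Gamma\setminus\{0\}$, let
\[
E_i(w,\tau)=\big\{(z,u):\ z\in D(w),\ \exists\theta\in\Gamma\ \big[A_{i+1}(wz,\theta)\wedge0\le u<W_i(\theta,\tau)\big]\big\}.
\]
By~\eqref{eq:A}, $A_i(w,\tau)$ holds exactly when $C_i$ accepts a list in $E_i(w,\tau)^T$. This set is determined by $C_{i+1},\dots,C_{2k-1}$, so it is independent of $C_i$. Apply Lemma~\ref{lem:gs} conditionally on those circuits, and take a union bound over the at most $2k\,2^{n+m}|\Gamma|$ triples $(i,w,\tau)$. With probability at least $1-\delta$, all triples satisfy
\begin{equation}\label{eq:good}
|E_i(w,\tau)|\ge R\ \Rightarrow\ A_i(w,\tau),\qquad
|E_i(w,\tau)|\le(1-\gamma)R\ \Rightarrow\ \neg A_i(w,\tau).
\end{equation}
Assume this event from now on.

\medskip\noindent\emph{(2) The error from rounding weights.}
A move $z\in D(w)$ contributes $\max\{W_i(\theta,\tau):A_{i+1}(wz,\theta)\}$ pairs to $E_i(w,\tau)$. By~\eqref{eq:W} and the monotonicity of $\omega_i$, this number exceeds $R\,\omega_i(\tilde\lambda(wz),\tau)$ by an amount in $[0,2]$. With $s=\sum_{z\in D(w)}\omega_i(\tilde\lambda(wz),\tau)$, we obtain
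\[
Rs\le|E_i(w,\tau)|\le Rs+2^{n+m+1}=R(s+\eta/16).
\]
Since $\gamma=\eta/16$, Lemma~\ref{lem:op}(b) and~\eqref{eq:good} give, for all $\tau\in\Gamma\setminus\{0\}$,
\begin{equation}\label{eq:step}
\bar\lambda(w)\ge\tau\ \Rightarrow\ A_i(w,\tau),\qquad
\bar\lambda(w)\le\tau/\alpha\ \Rightarrow\ \neg A_i(w,\tau).
\end{equation}

\medskip\noindent\emph{(3) The error along the tree.}
We prove by induction on $h$ that every position of depth $2k-h$ satisfies
\begin{equation}\label{eq:inv}
\alpha^{-h}\lambda(w)\le\tilde\lambda(w)\le\alpha^h\lambda(w).
\end{equation}
At leaves both values are $0$. For $h\ge1$, the induction hypothesis and Lemma~\ref{lem:op}(a) give
\[
\alpha^{-(h-1)}\lambda(w)\le\bar\lambda(w)\le\alpha^{h-1}\lambda(w).
\]
If $\lambda(w)=0$, then $\bar\lambda(w)=0$, and~\eqref{eq:step} forces $\tilde\lambda(w)=0$. Otherwise, Lemma~\ref{lem:values} and~\eqref{eq:alpha} give $\bar\lambda(w)\in[1/2,2V]$. So $\Gamma$ has a point in $(\bar\lambda(w)/\alpha,\bar\lambda(w)]$, and $A_i$ holds at that point by~\eqref{eq:step}. It fails at every point $\tau\ge\alpha\bar\lambda(w)$. Thus $\tilde\lambda(w)$ is within a factor $\alpha$ of $\bar\lambda(w)$, which proves~\eqref{eq:inv}.

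\medskip\noindent\emph{(4) The search.}
The query in line~\ref{line:query} asks whether $\tilde\lambda(\circ)\ge(1+\eps)^j\alpha^{-2k}$. By~\eqref{eq:inv} and~\eqref{eq:alpha}, a positive answer implies
\[
\ell\ge(1+\eps)^j\alpha^{-4k}>(1+\eps)^{j-1},
\]
and a negative answer implies $\ell<(1+\eps)^j$. The latter inequality also holds for $j=J+1$, because $\ell\le V$. The search ends with $hi=lo+1$. If $lo=-1$, then $\ell<1$, so $\ell=0=\est$ by Lemma~\ref{lem:values}. Otherwise $\est/(1+\eps)<\ell<(1+\eps)\est$, which implies the required bounds.

\subsubsection*{Proof for Complexity}

The search makes at most $\lceil\log(J+2)\rceil$ calls. Since $\log(1+\eps)\ge\eps$ on $[0,1]$, we have $J\le(\log V)/\eps$.

The set $\Gamma$ consists of polynomially many rationals of polynomial length. To obtain~\eqref{eq:W}, compute a rational $x$ within $1/2$ of $R\,\omega_i(\theta,\tau)$ and take $\lceil x+1/2\rceil$. This needs $\omega_i$ only to absolute accuracy $1/(2R)$, so powers of $2$ with very negative exponents may be replaced by $0$. The numbers $\log R$, $1/\gamma$ and $\log(1/\beta)$ are polynomially bounded, so the circuits $C_i$ are sampled in polynomial time. By Lemma~\ref{lem:prenex}, each query is then built in polynomial time. It is a $\Sigma_q$ sentence, because the quantifier on $\tau$ joins the first block.
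\end{proof}

\section{An Algorithm with Two Copies per Query}\label{sec:pair}

In this section the input is a specification $F(X,Y)$, so $V=m2^n$.

\subsection{Core Ideas}

For an input $\sigma$, let $D_\sigma$ be its set of valid outputs with the smallest one removed, if there is any. Membership $y\in D_\sigma$ is expressed by $\exists Y'\,[F(\sigma,y)\wedge F(\sigma,Y')\wedge Y'<y]$, and
\[
\ell\ln2=\sum_\sigma\ln(1+|D_\sigma|).
\]
For $d\ge1$, let $f_d(p)=\int_0^d(1-p)^s\,ds$. This function decreases from $d$ to $0$ on $[0,1]$. Direct integration and an exchange of integrals give
\begin{equation}\label{eq:int}
f_d(p)=\frac{1-(1-p)^d}{-\ln(1-p)}\quad(0<p<1),\qquad\int_0^1f_d(p)\,dp=\int_0^d\frac{ds}{1+s}=\ln(1+d).
\end{equation}
Up to a change of variable, this is the representation used by Cohen~\cite{C17}. Its numerator is the probability that a random set of density $p$ meets a given set of size $d$. Such an event is witnessed by a single element.

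Let $r=\lceil\ln(6000/\eps)\rceil$, so that the relative error in Lemma~\ref{lem:hit} is at most $\eps/1000$. Let $B$ be the least admissible integer with $Q:=2^B\ge1000\cdot2^m/\eps$. For a string $S$ of $6rB$ bits, let $h_S$ be the polynomial over $\mathbb F_Q$ with coefficient list $S$. Fix a circuit $\varphi$ with $\varphi(0)=0$ that maps each integer $0<a<Q$ to a nonnegative integer within $1$ of $Q/(-\ln(1-a/Q))$. Arithmetic on $O(B)$ bits suffices for this, and $\varphi(a)\le Q^2+1$. With a $B$-bit variable $a$ and a $(2B+1)$-bit variable $u$, define
\[
H:=F(X,Y)\wedge F(X,Y')\wedge(Y'<Y)\wedge(h_S(Y)<a)\wedge(u<\varphi(a)).
\]
Let $E$ be the set of models of $H$ projected on $(X,a,u,S)$, and let $K=Q^{6r+2}$.

\begin{lemma}\label{lem:H}
$\big||E|/K-\ell\ln2\big|\le(\eps/100)\,\ell\ln2$.
\end{lemma}

\begin{proof}
We prove the bound for each $\sigma$ and sum. Let $d=|D_\sigma|$. If $d=0$, then $\sigma$ contributes nothing to either quantity. Otherwise it contributes
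\[
Q^{-2}\sum_{a=1}^{Q-1}\varphi(a)\Pr_S[\exists y\in D_\sigma:h_S(y)<a]
\]
to $|E|/K$. By Lemma~\ref{lem:hit}, this is within a factor $1\pm\eps/1000$ of
\[
c=Q^{-2}\sum_{a=1}^{Q-1}\varphi(a)\big(1-(1-a/Q)^d\big).
\]
By the choice of $\varphi$, the number $c$ is within $1/Q$ of $Q^{-1}\sum_{a=1}^{Q}f_d(a/Q)$. Since $f_d$ decreases from $d$ to $0$, this Riemann sum is within $d/Q$ of the integral in~\eqref{eq:int}. Hence
\[
|c-\ln(1+d)|\le2^m/Q\le(\eps/500)\ln(1+d).
\]
The two relative errors combine to less than $\eps/100$.
\end{proof}

\subsection{Algorithm Description}

By Lemmas~\ref{lem:values} and~\ref{lem:H}, $E$ is empty if $\ell=0$, and $K/2\le|E|\le VK$ otherwise. So it suffices to consider the scales
\[
I=\{j\in\mathbb Z:K/4\le16^j\le8VK\},\qquad|I|\le(\log V+9)/4.
\]
Let $B'$ be the least admissible integer that is at least the length of $(X,a,u,S)$. This length is $n+B+1+\log K$, so $4\le4j\le B'$ for all $j\in I$. The procedure $\Probe(j)$ draws a fresh uniform polynomial $g$ of degree less than $6r$ over $\mathbb F_{2^{B'}}$. It makes one SAT call, on the formula
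\[
H\wedge\big(\text{the first $4j$ bits of $g(X,a,u,S)$ are zero}\big).
\]
By Lemma~\ref{lem:hit}, the probability of the answer ``unsatisfiable'' is within $\eps/1000$ of
\[
\rho_j=(1-16^{-j})^{|E|}.
\]
Algorithm~\ref{alg:pair} first finds at most eight candidate scales, and then estimates $\rho_j$ at each of them. A \emph{weighted median} is an index $j$ such that $\{i\le j\}$ and $\{i\ge j\}$ each carry at least half of the total weight.

\begin{algorithm}[ht]
\caption{$\pair(F(X,Y),\eps,\delta)$}\label{alg:pair}
\begin{algorithmic}[1]
\If{$H$ is unsatisfiable} \Return $0$ \EndIf
\State $t_1\gets\lceil25\log|I|+50\ln(2/\delta)\rceil$, \ $t_2\gets\lceil10^6\eps^{-2}\ln(32/\delta)\rceil$
\State Give each $i\in I$ weight $1$
\For{$t_1$ rounds}
\State $j\gets$ a weighted median of $I$
\If{$\Probe(j)$ is satisfiable} halve the weights of all $i\le j$
\Else{} halve the weights of all $i\ge j$
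\EndIf
\EndFor
\For{each $j$ that was chosen in at least $t_1/8$ rounds}
\State $\hat\rho_j\gets$ the fraction of ``unsatisfiable'' answers in $t_2$ new runs of $\Probe(j)$
\If{$0.1\le\hat\rho_j\le0.9$}
\State \Return $\ln\hat\rho_j\big/\big(K\ln2\cdot\ln(1-16^{-j})\big)$, computed to relative error $\eps/10$
\EndIf
\EndFor
\State \Return $0$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \pair}

\begin{theorem}\label{th:pair}
Given a specification $F(X,Y)$ and $\eps,\delta\in(0,1]$, \pair{} returns $\est$ with $\Pr[(1-\eps)\ell\le\est\le(1+\eps)\ell]\ge1-\delta$. It runs in time polynomial in the input size, $1/\eps$ and $\log(1/\delta)$, and makes
\[
O\big(\log(2+n+\log m)+\eps^{-2}\log(2/\delta)\big)
\]
yes/no SAT calls. Each query consists of two copies of $F$ and further constraints of size $(n+m)\,\mathrm{polylog}(2(n+m)/\eps)$.
\end{theorem}

\begin{proof}
The first call settles the case $\ell=0$, so assume $\ell>0$. Let $j^*$ be the integer with $1/8<|E|16^{-j^*}\le2$. Since $K/2\le|E|\le VK$, it belongs to $I$.

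\subsubsection*{Proof for Correctness}

\emph{(1) Finding the scale.}
Call a round \emph{misleading} if $j<j^*$ and the probe is unsatisfiable, or $j>j^*$ and it is satisfiable. Given the past, the first event has probability at most $e^{-2}+0.001<0.15$. The second has probability at most $|E|16^{-j}\le1/8$. The number of misleading rounds is thus dominated by a binomial variable with parameters $t_1$ and $0.15$. By Hoeffding's inequality, it is at most $t_1/4$ except with probability $e^{-t_1/50}\le\delta/2$. Assume that it is.

Each round multiplies the total weight by at most $3/4$. The weight of $j^*$ is halved only in misleading rounds and in rounds that choose $j^*$. If there are $\nu$ rounds of the latter kind, then $2^{-\nu-t_1/4}\le|I|(3/4)^{t_1}$. Therefore
\[
\nu\ge\big(\log(4/3)-1/4\big)t_1-\log|I|\ge(0.165-0.04)\,t_1=t_1/8.
\]
So $j^*$ is one of the at most eight candidates.

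\medskip\noindent\emph{(2) Estimating the size.}
For the analysis, let $\hat\rho_j$ be computed for every candidate. By Hoeffding's inequality, each is within $\eps/1000$ of its expectation except with probability $\delta/16$. Hence, except with probability $\delta/2$, every candidate satisfies $|\hat\rho_j-\rho_j|\le\eps/500$.

Since $16^{-j^*}\le1/16$, we have $\rho_{j^*}\in[e^{-32/15},e^{-1/8}]\subset[0.11,0.89]$. So at least one candidate passes the test. For any candidate that passes, both $\rho_j$ and $\hat\rho_j$ lie in $[0.09,0.91]$, and
\[
\Big|\frac{\ln\hat\rho_j}{\ln\rho_j}-1\Big|\le\frac{\eps/500}{0.09\cdot0.09}\le\frac\eps4.
\]
Now $\ln\rho_j=|E|\ln(1-16^{-j})$. By Lemma~\ref{lem:H}, the ratio $\est/\ell$ is a product of three factors within $\eps/4$, $\eps/100$ and $\eps/10$ of $1$. It therefore lies in $[1-\eps,1+\eps]$.

\subsubsection*{Proof for Complexity}

There are at most $1+t_1+8t_2$ calls. We have $r=O(\log(2/\eps))$, $B=O(m+r)$ and $B'=O(n+rB)$. Besides the two copies of $F$, a query contains comparisons, the circuit $\varphi$, and $O(r)$ field operations on $B$ or $B'$ bits. The size and time bounds follow from the facts on arithmetic in Section~\ref{sec:prelim}.
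\end{proof}

\section{Lower Bounds}\label{sec:lower}

An algorithm is \emph{black-box} if it knows the prefix but learns about the matrix only from oracle answers. It may place copies of the matrix in its queries without reading them. Both of our algorithms are black-box. We count calls in the worst case.

\subsection{The Number of Calls}

\begin{theorem}\label{th:lower}
Fix any prefix, and let $2V^{-1/2}\le\eps\le1/3$ and $\delta\le1/4$. A black-box algorithm that receives yes/no answers, and meets the $(\eps,\delta)$ guarantee on all true formulas with this prefix, makes at least $\log((\log V)/\eps)-4$ calls. In particular, \tree{} makes at most five calls more than any such algorithm.
\end{theorem}

\begin{proof}
For an integer $0\le v\le V$, choose $V-v$ of the truth-table entries, and let the matrix require exactly that these entries be $0$. The resulting formula is true and has $\ell=v$.

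Put $v_0=\lceil1/\eps\rceil\le\sqrt V$ and $v_{i+1}=\lfloor(1+3\eps)v_i\rfloor+1$. Since $(1-\eps)(1+3\eps)\ge1+\eps$, the intervals $[(1-\eps)v_i,(1+\eps)v_i]$ are disjoint. Since $v_{i+1}\le(1+4\eps)v_i$, we have $v_i\le\sqrt Ve^{4\eps i}$. So the number $M$ of indices with $v_i\le V$ is at least $(\ln V)/(8\eps)$.

With its coins fixed, an algorithm making at most $t$ calls has at most $2^t$ possible outputs. Each output is correct for at most one of these $M$ instances. Averaging over the coins gives
\[
2^t\ge\frac34M\ge\frac{3\ln2}{32}\cdot\frac{\log V}{\eps}\ge\frac{\log V}{16\eps}.
\]
In the stated range $(\log V)/\eps\ge2$, so the bound of Theorem~\ref{th:main} is less than $\log((\log V)/\eps)+2\le t+6$.
\end{proof}

\subsection{The Level of the Oracle}

\begin{proposition}\label{prop:level}
Fix $q\ge1$. Suppose that a randomized polynomial-time algorithm with a $\Sigma_{q-1}$ oracle meets the guarantee with $\eps=1/2$ and $\delta=1/3$ on all true formulas with this value of $q$. Then $\Sigma_q^p\subseteq\mathsf{BPP}^{\Sigma_{q-1}^p}$.
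\end{proposition}

\begin{proof}
Take a $\Sigma_q$ sentence with matrix $G$ and $N_G$ Skolem vectors. Add a variable $y_0$ to its first block, and use the matrix
\[
(y_0\wedge G)\vee(\neg y_0\wedge\text{all other existential variables are }0).
\]
The new formula is true and has $N_G+1$ Skolem vectors. So $\ell>0$ exactly when the original sentence is true, and this remains so if a dummy block $X_1$ is added. A correct estimate is positive exactly when $\ell$ is.
\end{proof}

\subsection{The Number of Copies}

We use the fact that deciding whether two subsets of a $U$-element set are disjoint takes $\Omega(U)$ bits of randomized communication with error $1/3$~\cite{KS92,R92}.

\begin{proposition}\label{prop:one}
Let $\eps<1$ and $\delta\le1/3$. Consider a black-box algorithm whose queries have the form $F(X,Y)\wedge\psi(X,Y,Z)$, with no copy of $F$ in $\psi$, and whose SAT oracle may return any model. If it meets the guarantee on all specifications with $n$ inputs and one output, of any size, then it makes $\Omega(2^n/n)$ calls.
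\end{proposition}

\begin{proof}
Two players hold sets $P_0,P_1\subseteq\{0,1\}^n$. Let $F(x,y)$ be true when $x\in P_y$. Then $\ell=|P_0\cap P_1|$, so a correct estimate decides disjointness. The players simulate the algorithm with shared coins. For each query, the holder of $P_y$ announces whether it has a model with output $y$. If there is one, the first such player sends its $X$ part. Both players then complete the model with the least value of $Z$ that satisfies $\psi$. Each call costs at most $n+2$ bits, and the bound follows.
\end{proof}

\section{Conclusion}\label{sec:concl}

The log-count of Skolem functions can be approximated with logarithmically many oracle calls, under any quantifier prefix and without additional alternations. For $\forall\exists$ specifications, two copies of the formula per query are enough to reduce the dependence on the number of outputs from linear to doubly logarithmic.

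These results are theoretical, and we have not implemented either algorithm. The queries of \tree{} are large, and those of \pair{} use polynomial hashing, whereas current counters are tuned to XOR constraints. It would be useful to match Theorem~\ref{th:pair} with XOR hashing alone. Another direction is to identify classes of dependency QBFs that admit a recursion like that of Lemma~\ref{lem:op}.

\end{document}
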